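# How many time steps is a cycle-tree layer worth? Iterated logarithms and a quadratic speed-up in random $K$-core attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-tree packing models of $K$-core attack replace the time steps of the pruning dynamics by static layers. We ask how many time steps $H$ layers are worth. We answer this for Erdős–Rényi and regular random graphs at fixed $K\ge3$ and large degree $D$, with the number of vertices going to infinity first. We determine the minimum attack density up to $o(1/D)$. For $H\ge2$ the ground state with $H$ layers exceeds it by $[2(K-2)L_{H+1}+O(1)]/D$, where $L_j$ is the $j$-fold logarithm of $D$, truncated at $1$. Attacks that must finish within $H$ time steps obey the same law with $K-1$ in place of $K-2$. Until $H$ is within a constant of $\log^*D$, the cycle-trees therefore gain less than one extra step. For $H=\log^*D+t$, with $t\to\infty$ slowly enough, the excess is asymptotic to $8(K-2)/(Dt)$ for time steps and to $99(K-2)^2/(4Dt^2)$ for cycle-tree layers.

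Key words: $K$-core attack, cycle-tree packing, time horizon, induced degenerate subgraph, random graph

## I. Introduction

Repeatedly discarding the vertices of degree below $K$ reduces a graph to its $K$-core. An attack set is a set of vertices after whose deletion this pruning leaves nothing. The smallest attack sets of random graphs have been studied by the cavity method and through greedy algorithms [1–3]. The difficulty is that a vertex may be pruned only at the end of a very long cascade.

There are two ways to make the constraint local. The first records the step at which each vertex is pruned and imposes a time horizon $T$ [1,2]. The second, due to Zhou [4] and building on his treatment of $K=2$ [5], packs the undeleted vertices into trees and cycle-trees, along which the collapse may travel arbitrarily far. Zhou noticed that the ground state of this model is far from optimal for $K=3$, and suggested using two or more types of vertices. J. Zhou and H.-J. Zhou [6] developed this into a model with $H$ layers. Their replica-symmetric numerics converge much faster in $H$ than the first model does in $T$, which they attribute to each layer absorbing many time steps. To our knowledge, the rate of exchange between layers and steps has not been studied.

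The rigorous literature concerns large induced subgraphs. At large mean degree $D$, Frieze [7] found the independence ratio up to $o(1/D)$, and Frieze and Łuczak [8] treated regular graphs. Akhmejanova and Kozhevnikov [9] reached the same precision for induced forests in Erdős–Rényi graphs, which is the case $K=2$; see also [10]. Fountoulakis, Kang and McDiarmid treated induced subgraphs of bounded maximum degree (the case $T=1$) [11] and of bounded average degree [12] in much denser graphs. In [12] they mention bounded degeneracy, which is the attack problem, without pursuing it. For $K\ge3$ the largest undeleted fraction is $(2+o(1))\ln D/D$, by [7,8] and a first-moment bound. All the models above agree at that order.

In the present work we resolve the differences between them for fixed $K\ge3$ and large $D$. Both models reduce to a variational problem for the layer sizes, in which time steps approximate $x^{K-1}$ by a staircase and cycle-trees approximate it by tangent lines. Each model needs about $\log^*D$ layers to grow from a tiny innermost layer to a macroscopic one. After that, the tangents square the rate of convergence.

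We count level by level, as is classical for trees of given height [13]. To pass from counting to random graphs we use Frieze's combination of a second moment with concentration [7], in the form used in [9], together with a monotonicity bound from [12]. Regular graphs are handled by comparison with Erdős–Rényi graphs, in the spirit of [8].

## II. Time steps and cycle-tree layers

Fix $K\ge3$ and put $r=K-1$ and $k=K-2$. Let $\mathcal A_\infty$ be the class of graphs with empty $K$-core. For $\sigma\in\{0,1\}$ and $H\ge1$ we define a class $\mathcal A_H^\sigma$ as follows.

Give each vertex $i$ a label $h_i\in\{1,\dots,H\}$, its layer. If $\sigma=1$, edges inside a layer may carry one arrow each, with at most one arrow leaving any vertex. If $\sigma=0$ there are no arrows. A graph belongs to $\mathcal A_H^\sigma$ if this can be done so that

$$\#\{j\in\partial i:\ h_j\le h_i,\ j\text{ does not point to }i\}\le r\quad\text{for all }i,\tag{1}$$

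where $\partial i$ is the neighborhood of $i$. Layers are numbered backward in time, so layer $1$ collapses last. All these classes are closed under taking subgraphs, and a member with $n$ vertices has at most $rn$ edges.

The class $\mathcal A_T^0$ consists of the graphs erased by $T$ rounds of parallel pruning. The class $\mathcal A_1^1$ consists of the occupied subgraphs of the model in [4], and $\mathcal A_H^1$ of those of the model in [6]. Those papers impose two further rules, neither of which changes the class.

- Eqs. (7) and (8) of [6] require a vertex with label $h<H$ to have at least $K$ neighbors with labels at most $h+1$. A vertex violating this can be moved to layer $h+1$, erasing the arrows at it.
- All neighbors of a root in its own layer must point to it. A root violating this can put its arrow on an offending edge.

For a graph $G$ on $N$ vertices, let $\alpha_{\mathcal A}(G)$ be the largest size of a vertex set inducing a member of $\mathcal A$. We write $\rho_{\min}$ and $\rho_H^\sigma$ for $1-\alpha_{\mathcal A}/N$ when $\mathcal A$ is $\mathcal A_\infty$ and $\mathcal A_H^\sigma$ respectively. Thus $\rho_H^1$ is the ground-state energy density of cycle-tree packing. The scaled excess is

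$$\gamma_H^\sigma=D\,(\rho_H^\sigma-\rho_{\min}).$$

The graph $G$ is either an Erdős–Rényi (ER) graph with $\lfloor DN/2\rfloor$ edges or a regular random (RR) graph of degree $D$. Estimates hold with probability tending to one as $N\to\infty$ at fixed $D$ and $H$. Error terms refer to the subsequent limit $D\to\infty$, and their constants depend only on $K$. Put

$$\varepsilon=(\ln D)^{-1/(4K)},\qquad L_0=D,\qquad L_{j+1}=\max\{1,\ln L_j\},$$

and let $\log^*D$ be the first $j$ with $L_j=1$.

**Theorem 1.** *For fixed $K\ge3$, in both ensembles,*

$$1-\rho_{\min}=\frac2D\Big[\ln D+(K-2)\ln(2\ln D)-\ln (K-2)!+3-K+O(\varepsilon)\Big].$$

**Theorem 2.** *For fixed $K\ge3$ and $\sigma\in\{0,1\}$, the following hold in both ensembles.*

*(a) We have $\gamma_1^\sigma=(K-1-\sigma)L_2+O(1)$ and, uniformly in $H\ge2$,*

$$\gamma_H^\sigma=2(K-1-\sigma)L_{H+1}+O(1).$$

*(b) If $H=\log^*D+t$, where $t\to\infty$ and $t\le(\ln D)^{1/(10K)}$, then*

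$$\gamma_H^0=(1+o(1))\frac{8(K-2)}{t},\qquad \gamma_H^1=(1+o(1))\frac{99(K-2)^2}{4t^2}.$$

By (a), there is a constant $C=C(K)$ such that

$$\rho_{H+1}^0<\rho_H^1<\rho_H^0\qquad\text{for }1\le H\le\log^*D-C.$$

In this range all the cycle-trees together are worth less than one more time step. By (b), $t$ layers beyond $\log^*D$ are worth

$$(1+o(1))\,\frac{32\,t^2}{99(K-2)}$$

time steps beyond $\log^*D$, provided both numbers lie in the range of (b).

## III. Layer profiles

A *profile* with $J$ layers is a sequence $0=x_0<x_1<\dots<x_J=1$, where $x_h$ is the fraction of vertices with label at most $h$. Put $y_h=x_h-x_{h-1}$, $u_h=y_h/x_h$ and $f(x)=x^r$.

Call a label $h$ *compatible* with an $r$-tuple of vertices if all their labels are at most $h$, and at most $\sigma$ of them equal $h$. The fraction of tuples with which $h$ is compatible is

$$P_h=f(x_{h-1})+\sigma f'(x_{h-1})\,y_h.$$

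This is the staircase or tangent approximation to $f(x_h)$. Note that $P_1=0$. Define $z_h=[f(x_h)-P_h]/f'(x_h)$. For $h\ge2$, the fraction of tuples whose least compatible label is $h$ equals

$$W_h=P_h-P_{h-1}=f'(x_{h-1})(\sigma y_h+z_{h-1}).\tag{2}$$

Explicitly, $z_h=x_h\zeta_\sigma(u_h)$, where

$$\zeta_0(u)=\int_0^u(1-v)^k\,dv,\qquad \zeta_1(u)=k\int_0^u v(1-v)^{k-1}\,dv.$$

Hence $0<z_h\le y_h$ and $z_1=x_1/r$. For $\sigma=0$, concavity also gives $z_h\ge y_h/r$.

If each vertex of layer $1$ is charged $\lambda$, the entropy of the profile is

$$s(x;\lambda)=-x_1(\lambda+\ln x_1)+\sum_{h=2}^Jy_h\ln\frac{W_h}{y_h}.$$

We compare it with $s_\infty=\int_0^1\ln f'=\ln r-k$. Let $I(a,b)=a\ln(a/b)-a+b\ge0$, and define

$$g_\sigma(u)=-k\ln(1-u)-ku+(1-\sigma)u-\zeta_\sigma(u),$$

$$c_h=x_h\,g_\sigma(u_h)+I(y_h,\ \sigma y_h+z_{h-1}),$$

$$B(x)=x\,(\lambda+r\ln x+\ln r-k-1/r).$$

Split the integral $s_\infty$ at the points $x_h$. Layer $1$ contributes $B(x_1)+z_1$ to $s_\infty-s$. By (2), layer $h\ge2$ contributes

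$$k\Big[x_h\ln\frac{x_h}{x_{h-1}}-y_h\Big]+y_h\ln\frac{y_h}{\sigma y_h+z_{h-1}}=c_h+z_h-z_{h-1}.$$

The sum telescopes to $s_\infty-s=B(x_1)+\sum_{h\ge2}c_h+z_J$.

The derivatives

$$g_0'(u)=\frac{ku}{1-u}+1-(1-u)^k,\qquad g_1'(u)=ku\Big[\frac1{1-u}-(1-u)^{k-1}\Big]$$

are positive on $(0,1)$, so $c_h\ge0$. On $[0,1)$ we have $g_\sigma(u)=-k\ln(1-u)+O(1)$. As $u\to0$, with relative errors $O(u)$,

$$g_0\sim ku^2,\qquad g_1\sim\tfrac13k^2u^3,\qquad \zeta_0\sim u,\qquad\zeta_1\sim\tfrac12ku^2.\tag{3}$$

Finally, define the *cost*

$$\Phi(x;\lambda)=\lambda x_1+\sum_{h=2}^Jc_h+z_J.$$

Its terms are nonnegative and homogeneous of degree one in $x$. We have $B(x)\le\lambda x$, and minimizing over $x$ gives $B(x)-\lambda x/2\ge-O(e^{-\lambda/(2r)})$. Therefore, whenever $\lambda\ge\frac12\ln\ln D-O(1)$,

$$\Phi(x;\lambda/2)-O(\varepsilon)\le s_\infty-s(x;\lambda)\le\Phi(x;\lambda).\tag{4}$$

## IV. Entropy of packing patterns

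For a class $\mathcal A$ let

$$Z(n,m)=\sum_F(m/n)^{e(F)},$$

where $F$ runs over the members of $\mathcal A$ on $\{1,\dots,n\}$ and $e(F)$ is the number of edges. Let $Z'$ be the same sum restricted to maximum degree at most $(\ln D)/100$. Put

$$\psi(\mathcal A)=\limsup_{n\to\infty}\frac{\ln Z}{n},\qquad\psi'(\mathcal A)=\liminf_{n\to\infty}\frac{\ln Z'}{n},$$

$$w(m)=r\ln m-\ln r!+s_\infty=r\ln m-\ln k!-k.$$

Set $\lambda_-=\frac15\ln\ln D$ and $\lambda_+=2K\ln\ln D$. A profile is *admissible* if every $y_h\ge(\ln D)^{-1/2}$.

**Lemma 1.** *Let $D$ be large and $\ln D\le m\le3\ln D$.*

*(i) $\psi(\mathcal A_H^\sigma)\le w(m)-\inf_x\Phi(x;\lambda_-)+O(\varepsilon)$, where $x$ ranges over profiles with at most $H$ layers. Also $\psi(\mathcal A_\infty)\le w(m)+O(\varepsilon)$.*

*(ii) $\psi'(\mathcal A_H^\sigma)\ge w(m)-\Phi(x;\lambda_+)-O(\varepsilon)$ for every admissible $x$ with at most $H$ layers.*

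*(iii) Both $\psi(\mathcal A_1^\sigma)$ and $\psi'(\mathcal A_1^\sigma)$ equal $\frac12(r+\sigma)\ln m+O(1)$.*

*Proof.* (i) Take labels and arrows on $F$ satisfying (1). Keep the arrows, orient each edge between different layers toward the smaller label, and leave the other edges unoriented. A vertex with $a$ outgoing and $b$ unoriented edges has $a+b\le r$. Call it *full* if $a=r$, and *deficient* otherwise. The label of every full vertex is compatible with its out-neighbors.

Keep this orientation, and among all labelings with the last property choose one with least sum. Lowering one label never harms compatibility at another vertex. So every deficient vertex now has label $1$, and every full vertex has its least compatible label, which is at least $2$. No label is skipped, since otherwise all larger labels could be lowered by one. We obtain a profile with at most $H$ layers.

A full vertex in layer $h$ has at most $n^rW_h/r!$ possible sets of out-neighbors, of total weight at most $m^rW_h/r!$. To encode $e$ unoriented edges, give the number of half-edges at each deficient vertex and one of at most $(rn)^e$ pairings. This amounts to a weight $\sqrt{rm}$ per half-edge. A deficient vertex thus has total weight at most

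$$\sum_{a<r,\ a+b\le r}m^a(rm)^{b/2}=O(m^{r-1/2})\le\frac{m^r}{r!}e^{-\lambda},\tag{5}$$

with $\lambda=\frac12\ln\ln D-O(1)$. Summing over the layer sizes $n_h=ny_h$ gives

$$Z\le\Big(\frac{m^r}{r!}\Big)^n\sum_{J\le H}\ \sum_{n_1+\dots+n_J=n}n!\,\frac{e^{-\lambda n_1}}{n_1!}\prod_{h=2}^J\frac{W_h^{n_h}}{n_h!}.\tag{6}$$

There are polynomially many terms, each at most $e^{ns(x;\lambda)}$. The first claim follows from (4), since $\lambda/2\ge\lambda_-$.

For $\mathcal A_\infty$, use (6) with $\sigma=0$ and $H=n$. By (2),

$$\frac{(nW_h)^{n_h}}{n_h!}=f'(x_{h-1})^{n_h}\,e^{nz_{h-1}}\;\mathbb P\big(\mathrm{Poisson}(nz_{h-1})=n_h\big).$$

The mean $nz_{h-1}$ depends only on $n_1,\dots,n_{h-1}$, and no sequence in (6) is a prefix of another. So for fixed $n_1$ the products of these probabilities sum to at most one. We bound the remaining factors using

$$\sum_{h\ge2}y_h\ln f'(x_{h-1})\le\int_{x_1}^1\ln f',\qquad\sum_{h\ge2}z_{h-1}\le\frac{x_1}r+1-x_1.$$

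By Stirling's bounds, the terms with a given $n_1$ sum to at most $e\sqrt n\,\exp\{n[s_\infty-B(x_1)]\}$. Since $B\ge-O(\varepsilon)$, the second claim follows.

(ii) Partition the vertices into layers of sizes $n_h=ny_h+O(1)$. Vertices of layer $1$ get no out-neighbors. Each vertex of layer $h\ge2$ chooses $r$ other vertices whose least compatible label is $h$. Give each chosen edge the weight $m/n$. As $n\to\infty$, the total weight of all partitions and choices is

$$(m^r/r!)^n\exp\{n\,s(x;\lambda_0)+o(n)\},\qquad\lambda_0=\ln(m^r/r!).\tag{7}$$

Make the choices independently and uniformly. Directed cycles can occur only inside a layer, and only if $\sigma=1$. In that case a vertex of layer $h$ chooses nobody in its own layer with probability $\theta\to z_{h-1}/(y_h+z_{h-1})>0$. Otherwise it chooses exactly one such vertex, each with probability $\pi=(1-\theta)/(n_h-1)$. By Cayley's formula for rooted forests [14], the layer has no directed cycle with probability $\theta(\theta+n_h\pi)^{n_h-1}\ge\theta$. So the whole digraph is acyclic with probability bounded away from zero as $n\to\infty$. Its underlying graph is then simple and lies in $\mathcal A_H^\sigma$.

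Next we control the degrees. Each in-degree $X_i$ is a sum of independent indicators. Its mean is $O(\sqrt{\ln D})$, by admissibility and symmetry within a layer, and the means sum to at most $rn$. With $b=\lfloor(\ln D)/100\rfloor-r$,

$$\mathbb E\sum_i(X_i-b)_+\le\frac1b\sum_i\mathbb EX_i^2=O\big(n/\sqrt{\ln D}\big).$$

One choice changes $\sum_i(X_i-b)_+$ by at most $r$. By the bounded differences inequality, this sum is at most $\delta n$ except with probability exponentially small in $n$, where $\delta$ is a constant multiple of $(\ln D)^{-1/2}$. Thus (7) remains valid if we count only acyclic outcomes that meet the degree bound after deleting at most $\delta n$ edges.

Two acyclic orientations with the same out-degrees coincide, since otherwise the edges where they differ would contain a directed cycle. So the underlying graph and layer $1$ determine the orientation, and then all the labels. Each graph is therefore counted at most $\binom n{n_1}\le m^{n_1}$ times. Dividing by this factor replaces $\lambda_0$ by $\lambda_0+\ln m\le\lambda_+$. Deleting the excess edges loses at most a factor

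$$\sum_{j\le\delta n}\frac{(mn)^j}{j!}\le(em/\delta)^{\delta n}=e^{O(\varepsilon)n}.$$

Now apply (4).

(iii) When $H=1$, every vertex has $a\le\sigma$. The sum in (5), so restricted, is $O(m^{(r+\sigma)/2})$, which gives the upper bound.

For the lower bound, take $j=r+\sigma$ edge-disjoint perfect matchings between two fixed sets of size $n'=\lfloor n/2\rfloor$. Their union satisfies (1), if for $\sigma=1$ we orient the cycles formed by the first two. By Hall's bound on Latin rectangles [15], there are at least $\prod_{i=0}^{j-1}(n'-i)!$ choices. Each graph arises at most $j^{jn'}$ times, so the total weight is at least $m^{jn/2}e^{-O(n)}$. ∎

## V. Optimal profiles

Put $q=2+\sigma$, $A_0=k$ and $A_1=11k^2/24$.

**Lemma 2.** *Let $\lambda\in[\lambda_-,\lambda_+]$. The infimum of $\Phi(x;\lambda)$ over profiles with at most $H$ layers, and also the infimum over admissible ones, equals*

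*(a) $(r-\sigma)L_{H+1}+O(1)$, uniformly in $H\ge2$;*

*(b) $(1+o(1))A_\sigma q^q\,t^{1-q}$, if $H=\log^*D+t$ with $t\to\infty$ and $t\le(\ln D)^{1/8}$.*

*Proof.* Let $\ell_1=\lambda$ and $\ell_{h+1}=\max\{1,\ln\ell_h\}$, and let $h_*$ be the first index with $\ell_h=1$. We have $\ell_2=L_3+O(1)$, and the iterated map is $1$-Lipschitz. Hence

$$\ell_h=L_{h+1}+O(1)\ \ (h\ge2),\qquad h_*=\log^*D+O(1),\qquad\sum_{h\le h_*}\frac1{\ell_h}=O(1).$$

The estimate $g_\sigma(u)=-k\ln(1-u)+O(1)$ and the bounds on $z_h$ in Sec. III give

$$c_h\ge x_h\ln(1/x_{h-1})-O(1),\tag{8}$$

$$c_J\ge(r-\sigma)\ln(1/x_{J-1})-O(1),\tag{9}$$

$$c_h\le x_h\big[(r-\sigma)\ln(x_h/x_{h-1})+O(1)\big]\quad\text{if }x_{h-1}\ge2x_{h-2}.\tag{10}$$

In (9) and (10), $g_\sigma$ supplies $k$ copies of the logarithm. For $\sigma=0$ the $I$ term supplies one more, because $z_{J-1}\le x_{J-1}$ in (9) and $z_{h-1}\ge x_{h-1}/(2r)$ in (10). For $\sigma=1$ the $I$ term lies between $0$ and $z_{h-1}$.

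We first show that cheap profiles grow slowly. There is a constant $C$ such that, if $M\ge1$ bounds each of $\lambda x_1,c_2,\dots,c_j$, then

$$x_h\le CM/\ell_h\qquad(h\le j).\tag{11}$$

This is clear if $h=1$ or $\ell_h\le CM$. Otherwise, induction gives $\ln(1/x_{h-1})\ge\ell_h-\ln(CM)\ge\ell_h/2$. Then (8) gives $x_h\le2(M+O(1))/\ell_h$, as required.

*Lower bound in (a).* If $J=1$, then $\Phi\ge\lambda\ge r\ell_H$. If $J\ge2$, apply (11) with $j=J-1$ and $M=1+\Phi-c_J$. By (9),

$$\Phi\ge M+(r-\sigma)(\ln\ell_{J-1}-\ln M)-O(1)\ge(r-\sigma)\ell_H-O(1).$$

*Upper bound in (a).* Take $J=\min\{H,h_*-1\}$, with $x_h=\ell_h^{-2}$ for $1\le h\le J-2$ and $x_{J-1}=1/\ell_{J-1}$. Consecutive ratios exceed $2$ and every $y_h\ge\lambda^{-2}$, so the profile is admissible. The terms $\lambda x_1$ and $z_J$ are at most $1$. By (10), $c_h=O(1/\ell_h)$ for $h\le J-2$, and $c_{J-1}=O(1)$ when $J\ge3$. Finally, $c_J\le(r-\sigma)\ell_J+O(1)$ and $\ell_J=\ell_H+O(1)$.

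*Lower bound in (b).* We may assume $\Phi=O(1/t)$. Fix $\eta\in(0,1)$ and let $j$ be the last index with $x_j\le\eta$. By (11) with $M=1$, we have $j\ge\log^*D-O_\eta(1)$, and so $J-j\le t+O_\eta(1)$. For $h>j$ we have $g_\sigma(u_h)\le\Phi/\eta$, so $u_h\to0$ uniformly. Put $v_h=y_hx_h^{1/q-1}$. Comparison with $\int x^{1/q-1}dx$ gives

$$\sum_{h>j}v_h\ge q(1-\eta^{1/q})-o(1).\tag{12}$$

We claim that

$$\Phi\ge(A_\sigma-o(1))\sum_{h>j}v_h^q.\tag{13}$$

Since $v_h^q=x_hu_h^q$, the case $\sigma=0$ follows from (3).

For $\sigma=1$, the term $x_hg_1(u_h)$ contributes $(k^2/3+o(1))v_h^3$. To bound the $I$ term, apply $\ln a\le a-1$ with $a=(1-\theta)(1+z/y)$. This gives

$$I(y,y+z)\ge\theta z+y\,[\theta+\ln(1-\theta)]\qquad(0\le\theta<1).$$

For $h\ge j+2$ choose $\theta=ku_{h-1}/2$. By (3) and the inequality $3v_hv_{h-1}^2\le v_h^3+2v_{h-1}^3$,

$$\begin{aligned}I(y_h,y_h+z_{h-1})&\ge\Big(\frac{k^2}4-o(1)\Big)v_{h-1}^3-\Big(\frac{k^2}8+o(1)\Big)v_hv_{h-1}^2\\&\ge\Big(\frac{k^2}6-o(1)\Big)v_{h-1}^3-\Big(\frac{k^2}{24}+o(1)\Big)v_h^3.\end{aligned}$$

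After summation, each $v_h^3$ with $j<h<J$ has coefficient at least $k^2(\frac13+\frac16-\frac1{24})-o(1)=A_1-o(1)$. For $h=J$, the missing $k^2v_J^3/6$ is covered by $z_J\sim kv_J^2/2$, because $v_J\to0$. This proves (13).

By Hölder's inequality, $\sum_{h>j}v_h^q\ge(\sum_{h>j}v_h)^q/(J-j)^{q-1}$. Insert (12) and let $\eta\to0$.

*Upper bound in (b).* Put $\omega=\lfloor\sqrt t\rfloor$ and $\tau=t-2\omega$. We build the sequence in three stages.

1. Take $x_h=\frac12\tau^{-q}\ell_h^{-2}$ for $1\le h<h_*$, and $x_{h_*}=\tau^{-q}$. By (10) these layers cost $O(\tau^{-q})$ in total, including the term $\lambda x_1$.

2. Continue with the values $(i/\tau)^q$ for $i=2,\dots,\tau$. Use (3), together with $I(y,z)\le(y-z)^2/z$ and $I(y,y+z)\le z^2/(2y)$. For $\sigma=0$ we have $y_h-z_{h-1}=O(\tau^{-2})$ and $z_{h-1}\asymp i\tau^{-2}$, so the $I$ term is $O(\tau^{-2}/i)$. For $\sigma=1$ it is at most $\frac18k^2(3/\tau)^3(1+O(1/i))$. In both cases $c_h\le A_\sigma(q/\tau)^q(1+O(1/i))$. The total is at most $(1+o(1))A_\sigma q^q\tau^{1-q}$.

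3. Let $y\asymp1/\tau$ be the size of the last layer so far. Append layers of sizes $iy/\omega$ for $i=\omega-1,\dots,1$. By the same inequalities, each costs $O(\tau^{-3})$ if $\sigma=1$, and $O(\tau^{-2}+1/(i\omega\tau))$ if $\sigma=0$. The final term is now $z_J=O((\omega\tau)^{1-q})$. Together these contribute $o(\tau^{1-q})$.

Divide the sequence by its last value $x_J=1+o(1)$. By homogeneity the cost changes by a factor $1+o(1)$. There are at most $h_*+\tau+\omega\le H$ layers. Each has size at least a constant times $t^{-3}\lambda^{-2}$, so the profile is admissible. ∎

## VI. Random graph ensembles

It remains to show that the counts of Sec. IV determine the true optimum. Put

$$m_*=2\,[\ln D+k\ln(2\ln D)-\ln k!+1-k].$$

**Lemma 3.** *Let $\mathcal A$ be one of the classes above and let $\varphi=O(\ln\ln D)$. In both ensembles:*

- *if $\psi(\mathcal A)\le w(m)-\varphi$ for all $m\in[\ln D,3\ln D]$, then $D\alpha_{\mathcal A}/N\le m_*-2\varphi+O(\varepsilon)$;*
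- *if $\psi'(\mathcal A)\ge w(m)-\varphi$ for all these $m$, then $D\alpha_{\mathcal A}/N\ge m_*-2\varphi-O(\varepsilon)$.*

*Proof.* Write $\alpha=\alpha_{\mathcal A}$. We begin with the graph whose edges are present independently with probability $p=D/N$.

*First moment.* Take $m=m_*-2\varphi\pm4\varepsilon$, $n=\lfloor mN/D\rfloor$ and $\nu=n/N$. Up to a factor bounded as $N\to\infty$, the expected number of $n$-sets inducing a member of $\mathcal A$ is

$$\binom Nn(1-p)^{\binom n2}Z(n,m).$$

If $Z$ is replaced by $e^{n(w(m)-\varphi)}$, the logarithm of this expression divided by $n$ tends to

$$\ln\frac{eD}m-\frac m2+w(m)-\varphi+O(m/D)=\mp2\varepsilon+o(\varepsilon).$$

The upper sign and Markov's inequality give the first assertion.

*Second moment.* Take the lower sign. Call an $n$-set *good* if it induces a member of $\mathcal A$ of maximum degree at most $(\ln D)/100$. The number $X$ of good sets satisfies $\mathbb EX\ge e^{\varepsilon n}$. We split $\mathbb EX^2/(\mathbb EX)^2$ according to the overlap $l$ of two sets $S$ and $S'$.

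Suppose $l\le0.9n$. Goodness survives edge deletion, so

$$\mathbb P(S'\text{ good}\mid S\text{ good})\le\mathbb P(S'\text{ good}\mid S\cap S'\text{ spans no edge})\le(1-p)^{-\binom l2}\,\mathbb P(S'\text{ good}).$$

Two random $n$-sets have overlap $l$ with probability at most $(\nu n)^l/l!$. Up to a bounded factor, this overlap therefore contributes at most $(\nu n)^le^{ml^2/(2n)}/l!$. The terms with $l\le2n/m$ sum to at most $e^{e\nu n}$. Each other term is at most $(e\nu m\,e^{0.45m})^l\le1$, since $\nu m\,e^{0.45m}=D^{-0.1+o(1)}$.

Suppose instead that $1\le j=n-l<0.1n$. If $S'$ is good, at most $mj/100$ edges join $S'\setminus S$ to $S\cap S'$. The number of such edges is binomial with mean at least $0.89mj$, and is independent of the graph on $S$. By Chernoff's bound the probability is at most $e^{-0.8mj}\le D^{-3j/2}$. There are at most $(e^2nN/j^2)^j\le(Dn^2/j^2)^j$ choices of $S'$. Given that $S$ is good, the expected number of good $S'$ with this overlap is thus at most

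$$(nD^{-1/4}/j)^{2j}\le\exp(nD^{-1/4}).$$

These terms, and the term $S'=S$, are negligible compared with $\mathbb EX$. Altogether, for large $N$,

$$\mathbb P(\alpha\ge n)\ge(\mathbb EX)^2/\mathbb EX^2\ge e^{-3\nu n}.$$

*Concentration.* Regard $\alpha$ as a function of $N$ independent variables, the $i$th listing the neighbors of $i$ among $1,\dots,i-1$. Changing one variable changes $\alpha$ by at most one, and for every integer $b$ the event $\alpha\ge b$ is certified by $b$ variables. Under these conditions Talagrand's inequality [16, Theorem 7.7.1] states that

$$\mathbb P(\alpha\le n-\xi\sqrt n)\,\mathbb P(\alpha\ge n)\le e^{-\xi^2/4}\qquad(\xi>0).$$

With $\xi=4\sqrt{\nu n}$ we get $\alpha\ge n(1-4\sqrt\nu)$ with probability at least $1-e^{-\nu n}$. Since $m\sqrt\nu=o(\varepsilon)$, the second assertion follows.

One edge changes $\alpha$ by at most one. Both assertions therefore pass to the ER ensemble, which can be coupled to this graph so that they differ in $o(N)$ edges.

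*Regular graphs.* On multigraphs we ignore loops and repeated edges when computing $\alpha$. Put

$$\delta=D^{-1/3},\qquad n_0=\lfloor3N\ln D/D\rfloor,\qquad\tilde\alpha=\min\{\alpha,n_0\}.$$

Let $G^\pm$ have $\lfloor(1\pm\delta)DN/2\rfloor$ edges with independent uniform endpoints. The argument above applies at mean degree $(1\pm\delta)D$, and shifts the bounds on $D\alpha/N$ by only $O(\delta\ln D)$. So both assertions hold for $G^\pm$.

Let $G^0$ be the multigraph obtained by uniformly pairing $D$ half-edges at each vertex. We show that, for $(G_a,G_b)=(G^+,G^0)$ and for $(G_a,G_b)=(G^0,G^-)$,

$$\mathbb E\tilde\alpha(G_b)\ge\mathbb E\tilde\alpha(G_a)-O(\delta N\ln^2D/D).\tag{14}$$

Condition on the degree sequences $(a_i)$ and $(b_i)$. Both multigraphs are then uniform pairings. Let $d_i=\min\{a_i,b_i\}\le D$, lowering one entry if needed to make the sum even. By Poisson tail bounds and the law of large numbers, with probability tending to one,

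$$\sum_i(b_i-d_i)\le N/D^2,\qquad Q:=\sum_i(a_i-d_i)\in[0.9\,\delta DN,\ 1.1\,\delta DN].$$

To thin a pairing to the degrees $(d_i)$, discard a prescribed set of surplus half-edges. Call a retained half-edge an *orphan* if its partner was discarded, and pair the orphans uniformly. By symmetry the result is a uniform pairing with degrees $(d_i)$. Thinning $G_b$ changes $O(N/D^2)$ edges, so it suffices to bound the expected loss from thinning $G_a$.

Before pairing the orphans, choose a set $S$ of size $\tilde\alpha(G_a)$ inducing a member of $\mathcal A$. Suppose there are $R$ orphans, of which $R_S$ lie in $S$. The expected number of new edges inside $S$ is at most $R_S^2/R$, and each is repaired by removing one vertex from $S$.

A discarded half-edge is paired with another discarded one with probability $O(\delta)$. So $\mathbb P(R<Q/2)=O(\delta)$, and this event costs $O(\delta n_0)$ in expectation. For $j\ge7\delta D$, a given vertex has at least $j$ orphans with probability at most $\binom Dj(1.2\delta)^j\le2^{-j}$. Hence $R_S\le7\delta Dn_0+Y$, where $0\le Y\le R$ and $\mathbb EY\le N/D^2$. When $R\ge Q/2$, it follows that

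$$R_S^2/R\le O(\delta Dn_0^2/N)+2Y.$$

This proves (14).

A switching of two pairs changes $\tilde\alpha(G^0)$ by a bounded amount, so $\tilde\alpha(G^0)$ lies within $o(N)$ of its mean with probability tending to one [17, Theorem 2.19]. Also, $G^0$ is simple with probability bounded away from zero, and conditioned on this it is an RR graph [17]. Since $\delta\ln^2D=o(\varepsilon)$ and $m_*-2\varphi=(2+o(1))\ln D$, neither the error in (14) nor the truncation at $n_0$ affects the assertions. ∎

*Proof of Theorem 1.* Lemmas 1(i) and 3 give $D(1-\rho_{\min})\le m_*+O(\varepsilon)$. For the reverse bound, use $\mathcal A_H^0\subset\mathcal A_\infty$ with $H=\log^*D+\lfloor(\ln D)^{1/8}\rfloor$. Lemma 2(b) supplies an admissible profile of cost $O((\ln D)^{-1/8})=O(\varepsilon)$. Now apply Lemmas 1(ii) and 3. ∎

*Proof of Theorem 2.* By Theorem 1 and Lemmas 1 and 3,

$$2\inf_x\Phi(x;\lambda_-)-O(\varepsilon)\le\gamma_H^\sigma\le2\inf_{x\text{ admissible}}\Phi(x;\lambda_+)+O(\varepsilon),$$

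where the profiles have at most $H$ layers. For $H\ge2$, part (a) follows from Lemma 2(a). For $H=1$, use Lemma 1(iii) and apply Lemma 3 with $\varphi=\frac12(r-\sigma)L_2+O(1)$. Part (b) follows from Lemma 2(b), because $\varepsilon=o(t^{-2})$ in the stated range, $2\cdot4A_0=8k$ and $2\cdot27A_1=99k^2/4$. ∎

## VII. Outlook

The two regimes have the same origin. A typical vertex of a dense packing has $K-1$ neighbors that outlive it, and a cycle-tree allows one of them to lie in the vertex's own layer. When successive layers differ enormously in size, this saves one of $K-1$ equal entropy costs, which explains the ratio $(K-2)/(K-1)$ in Theorem 2(a). When the layers are thin, it is rare for even one of these neighbors to fall in the same layer. Allowing one then removes the leading error, which explains the exponent in Theorem 2(b).

Our results concern ground states at large degree. They give no numerical prediction for small degrees such as $D=7$, and they do not bound the output of the algorithms in [4,6], which prune the graph between decimation steps. It remains open whether the quadratic rate of exchange persists at fixed $D$ as $H\to\infty$. One may also ask whether some other locally checkable pattern approximates $x^{K-1}$ to higher order and so converges faster still.
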